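# A SHORT PROOF OF GLOBAL CONVERGENCE FOR THE ZHOU–TITS SQP ALGORITHM FOR MINIMAX PROBLEMS WITH MANY OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SQP algorithm of Zhou and Tits minimizes the maximum of finitely many functions while admitting only a working set of them into each quadratic subproblem. Its main convergence theorem states that every accumulation point of the iterates is a KKT point. A short, self-contained proof is given, assuming that the functions are continuously differentiable and that the Hessian approximations are bounded and uniformly positive definite. Compactness of level sets is not needed. Among the subsequences converging to a given point, the proof selects one with the largest limiting subproblem value, and then examines a single further iteration. This replaces the dual estimate and the many-step recursion of the original analysis.

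**Key words.** minimax problems, many objective functions, sequential quadratic programming, working set, global convergence.

**AMS(MOS) subject classifications.** 65K05, 90C30, 90C34, 90C47, 90C55

## 1. Introduction.

Discretization of a continuous minimax problem leads to a problem of the form

$$(P)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}\phi(x,\omega),\qquad x\in\mathbb R^n,$$

with $\Omega$ finite but large. The SQP method of Han [3] linearizes all the objectives at every iteration, which is costly when few of them matter. Zhou and Tits [9], building on a first order scheme of Panier and Tits [7], linearize only a working set. This set must contain the current maximizers, the objectives with positive multipliers in the previous subproblem, and an objective that cut short the previous line search, if there was one. The Hessian approximation is frozen when an objective outside the working set forces a very short step. Lawrence and Tits [6] later developed a related method for constrained problems.

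The main theorem of [9], Theorem 3.9, asserts that all accumulation points are KKT points. The difficulty is that the working set may omit nearly active objectives, so that step lengths need not stay bounded away from zero near a nonstationary point. A method that enlarges its working set and solves the subproblem again at the same iterate, such as that of [5], can bound the number of such passes by the number of functions. Here, however, the iterate moves after every subproblem and objectives may be discarded each time.

The proof in [9], the only one known to us, follows Kiwiel [4, Chapter 3] and uses eleven lemmas. An estimate in the dual subproblem shows that, near a nonstationary point, the subproblem values $v_k\le0$ satisfy $|v_{k+1}|\le|v_k|-c|v_k|^2$, with $c$ independent of the subsequence. This estimate is propagated over blocks of consecutive iterations. A result on scalar recursions then supplies a block length that yields a contradiction.

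In this paper we show that no such estimate is needed. Given an accumulation point $x^*$, choose a subsequence converging to $x^*$ on which $v_k$ has the *largest possible* limit. If the search directions do not vanish on it, then the step lengths do, and the succeeding iterates also converge to $x^*$. Their subproblem values cannot have a larger limit, and this forces the limiting direction to repeat. But the objective added by the line search excludes that direction.

The algebraic ingredient, identity (2.3) below, is not new. It is the aggregate linearization identity used to analyze null steps of convex bundle methods, as in Correa and Lemaréchal [1]; see [2] for a quantitative analysis of such steps. The principle that inactive constraints can be dropped from strongly convex subproblems goes back at least to Topkis [8]. The comparison of successive subproblem values comes from [4] and [9], and passing to an extremal limit is a common device in compactness arguments. Our contribution is the use of that device to reduce the analysis to one iteration.

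We assume only continuously differentiable objectives and bounded, uniformly positive definite Hessian approximations. The compact level sets assumed in [9] are not required, nor is the extra smoothness invoked in the proof of [9, Lemma 6.3].

The algorithm is recalled in §2. The complete proof of the theorem is in §3.1. In §3.2 we check that the shorter argument also supports the local analysis, and §4 contains closing comments.

## 2. Preliminaries and Algorithm Statement.

Gradients are taken with respect to $x$, and sums range over the finite nonempty set $\Omega$.

*Assumption 1.* Each function $\phi(\cdot,\omega)$, $\omega\in\Omega$, is of class $C^1$ on $\mathbb R^n$.

Let $\Omega_{max}(x)=\{\omega:\phi(x,\omega)=\Phi(x)\}$ and $U=\{\mu\in\mathbb R^\Omega:\mu\ge0,\ \sum_\omega\mu_\omega=1\}$. A point $x$ is a *KKT point* for $(P)$, with *multiplier vector* $\mu\in U$, if

$$\sum_\omega\mu_\omega\nabla\phi(x,\omega)=0,\qquad \mu_\omega>0\ \Rightarrow\ \omega\in\Omega_{max}(x).\tag{2.1}$$

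Iteration $k$ starts from a point $x_k$, a symmetric positive definite matrix $H_k$, and a working set $\Omega_k$ with $\Omega_{max}(x_k)\subseteq\Omega_k\subseteq\Omega$. Write $\|d\|_k^2=\langle d,H_kd\rangle$ and

$$q_k(d,\omega)=\phi(x_k,\omega)-\Phi(x_k)+\langle\nabla\phi(x_k,\omega),d\rangle+\tfrac12\|d\|_k^2 .$$

The subproblem is

$$(QP_k)\qquad\text{minimize}\quad\max_{\omega\in\Omega_k}q_k(d,\omega),\qquad d\in\mathbb R^n .$$

Its objective is strongly convex and vanishes at $d=0$. It therefore has a unique solution $d_k$, and its optimal value satisfies $v_k\le0$. The optimality conditions for $(QP_k)$ provide $\mu_k\in U$ such that

$$H_kd_k+\sum_\omega\mu_{k,\omega}\nabla\phi(x_k,\omega)=0,\qquad \mu_{k,\omega}>0\ \Rightarrow\ \omega\in\Omega_k\ \text{ and }\ q_k(d_k,\omega)=v_k.\tag{2.2}$$

Any such $\mu_k$ may be used. Set $\Omega_k^b=\{\omega:\mu_{k,\omega}>0\}$. From (2.2) we get

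$$\sum_\omega\mu_{k,\omega}\,q_k(d,\omega)=v_k+\tfrac12\|d-d_k\|_k^2\qquad\forall d\in\mathbb R^n,\tag{2.3}$$

because both sides are quadratics in $d$ with Hessian $H_k$, and both have value $v_k$ and zero gradient at $d_k$.

Given $\alpha\in(0,\frac12)$, we say that $\omega$ *blocks* the step $t\in(0,1]$ at iteration $k$ if

$$\phi(x_k+td_k,\omega)>\Phi(x_k)-\alpha t\|d_k\|_k^2.\tag{2.4}$$

Thus $t$ passes the Armijo test for $\Phi$ exactly when no $\omega\in\Omega$ blocks it. In this terminology, the method of [9] reads as follows.

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,\frac12)$ and $\beta,\delta\in(0,1)$.

*Data.* A point $x_0$ and a symmetric positive definite matrix $H_0$.

*Step 0. Initialization.* Choose $\Omega_0\supseteq\Omega_{max}(x_0)$ and let $k=0$.

*Step 1. Direction and step length.* Obtain $d_k$ and $\mu_k$ from $(QP_k)$, and terminate if $d_k=0$. Otherwise let $t_k$ be the largest of $1,\beta,\beta^2,\dots$ that is not blocked.

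*Step 2. Updates.*

(i) Let $x_{k+1}=x_k+t_kd_k$. If $t_k<1$, choose $\bar\omega_k$ that blocks $t_k/\beta$.

(ii) Choose $\Omega_{k+1}\subseteq\Omega$ containing $\Omega_{max}(x_{k+1})\cup\Omega_k^b$ and, if $t_k<1$, also $\bar\omega_k$.

(iii) If $t_k\le\delta$ and $\bar\omega_k\notin\Omega_k$, keep $H_{k+1}=H_k$. Otherwise choose any symmetric positive definite $H_{k+1}$.

(iv) Increase $k$ by one and return to Step 1. □

If the algorithm terminates, then $d_k=0$ and $v_k=0$, so (2.2) reduces to (2.1) and $x_k$ is a KKT point.

## 3. Convergence Analysis.

### 3.1. Global convergence.

The matrices are subject to the same condition as in [9].

*Assumption 2.* The eigenvalues of all the $H_k$ lie in a fixed interval $[\sigma_1,\sigma_2]\subset(0,\infty)$.

Two elementary lemmas precede the theorem. The first shows in particular that the algorithm is well defined.

LEMMA 3.1. *Let Assumption 1 hold. If $\omega$ blocks $t$ at iteration $k$, then, for some $\xi$ with $\|\xi-x_k\|\le t\|d_k\|$,*

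$$q_k(d_k,\omega)>(\tfrac12-\alpha)\|d_k\|_k^2+\langle\nabla\phi(x_k,\omega)-\nabla\phi(\xi,\omega),d_k\rangle.\tag{3.1}$$

*Moreover, the line search in Step 1 is finite.*

*Proof.* By (2.4) and the mean value theorem, for some $\xi$ between $x_k$ and $x_k+td_k$,

$$\frac{\phi(x_k,\omega)-\Phi(x_k)}{t}+\langle\nabla\phi(\xi,\omega),d_k\rangle>-\alpha\|d_k\|_k^2 .$$

The numerator is nonpositive and $t\le1$, so the inequality persists when the denominator is removed. This gives (3.1).

If the line search were infinite, a single $\omega$ would block arbitrarily small steps. Letting $t\to0$ in (2.4) would give $\omega\in\Omega_{max}(x_k)\subseteq\Omega_k$, hence $q_k(d_k,\omega)\le v_k\le0$. Letting $t\to0$ in (3.1) would give $q_k(d_k,\omega)>0$, since $d_k\neq0$. □

From here on the algorithm is supposed not to terminate, and $K$ denotes an infinite set of indices.

LEMMA 3.2. *Let Assumptions 1 and 2 hold, and let $x_k\to x^*$ on $K$.*

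*(i) The sequences $\{d_k\}$ and $\{v_k\}$ are bounded on $K$.*

*(ii) If $d_k\to0$ on $K$, then $v_k\to0$ on $K$, and $x^*$ satisfies (2.1) with every accumulation point of $\{\mu_k\}_{k\in K}$. In particular, $x^*$ is a KKT point.*

*Proof.* Let $G$ bound all the $\|\nabla\phi(x_k,\omega)\|$ with $k\in K$. Taking $\omega\in\Omega_{max}(x_k)\subseteq\Omega_k$ gives

$$-G\|d_k\|+\tfrac12\sigma_1\|d_k\|^2\le q_k(d_k,\omega)\le v_k\le0 .$$

Hence $\|d_k\|\le2G/\sigma_1$ and $|v_k|\le G\|d_k\|$. This proves (i) and the first claim in (ii). Since $U$ is compact, $\{\mu_k\}_{k\in K}$ has accumulation points. For each of them, passing to the limit in (2.2) gives (2.1). □

THEOREM 3.3. *Let Assumptions 1 and 2 hold, and let $x^*$ be an accumulation point of a sequence $\{x_k\}$ generated by Algorithm 2.1. Then $(x_k,d_k)\to(x^*,0)$ on a subsequence, and $x^*$ is a KKT point for $(P)$.*

*Proof.* Consider the numbers $v$ for which $(x^*,v)$ is an accumulation point of $\{(x_k,v_k)\}$. They form a closed subset of $(-\infty,0]$, which is nonempty by Lemma 3.2(i). Let $v^*$ be its **largest** element. By Lemma 3.2(i) and Assumption 2, we can choose $K$ on which

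$$(x_k,v_k,d_k,H_k,\mu_k)\to(x^*,v^*,d^*,H^*,\mu^*),$$

with $H^*$ positive definite. Define $\|\cdot\|_*$ and $q_*$ like $\|\cdot\|_k$ and $q_k$, with $(x^*,H^*)$ in place of $(x_k,H_k)$. By Lemma 3.2(ii), it suffices to prove that $d^*=0$. Suppose that $d^*\ne0$.

The sequence $\{\Phi(x_k)\}$ is decreasing and tends to $\Phi(x^*)$ on $K$, so it converges. Since $\alpha t_k\|d_k\|_k^2\le\Phi(x_k)-\Phi(x_{k+1})$, it follows that $t_k\to0$ and $x_{k+1}\to x^*$ on $K$. Using Lemma 3.2(i) again, we may shrink $K$ so that, on $K$, we have $t_k\le\delta$, the index $\bar\omega_k$ equals a fixed $\bar\omega$, and $(d_{k+1},v_{k+1})\to(d^+,v^+)$. The maximality of $v^*$ gives $v^+\le v^*$.

Since $\bar\omega$ blocks $t_k/\beta$, which tends to zero on $K$, (3.1) yields in the limit

$$q_*(d^*,\bar\omega)\ge(\tfrac12-\alpha)\|d^*\|_*^2>0.\tag{3.2}$$

For large $k\in K$ we thus have $q_k(d_k,\bar\omega)>0\ge v_k$, so that $\bar\omega\notin\Omega_k$. By Step 2(iii), $H_{k+1}=H_k$ for these $k$, and therefore $H_{k+1}\to H^*$ on $K$.

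Now let $\omega$ be either $\bar\omega$ or an index with $\mu_\omega^*>0$. For large $k\in K$, Step 2(ii) puts $\omega$ in $\Omega_{k+1}$, so $q_{k+1}(d_{k+1},\omega)\le v_{k+1}$. In the limit,

$$q_*(d^+,\omega)\le v^+\le v^*.\tag{3.3}$$

Pass to the limit in (2.3) with $d=d^+$, and average (3.3) with the weights $\mu^*_\omega$. This gives

$$v^*+\tfrac12\|d^+-d^*\|_*^2=\sum_\omega\mu^*_\omega\,q_*(d^+,\omega)\le v^*.$$

Hence $d^+=d^*$. But then (3.3) with $\omega=\bar\omega$ gives $q_*(d^*,\bar\omega)\le v^*\le0$, contradicting (3.2). □

Theorem 3.3 contains [9, Theorem 3.9]. If, as in [9], the level sets of $\Phi$ are also compact, then accumulation points exist.

### 3.2. Local convergence.

The estimate on $|v_{k+1}|$ is used once more in [9], to begin the proof that the active objectives are identified. The subsequence provided by Theorem 3.3 serves this purpose equally well. The next result and the plan of its proof are essentially those of [9, Lemmas 3.12–3.15 and Proposition 3.16]; see also the erratum [10]. Convergence of the whole sequence is a hypothesis here. It is deduced from the global theorem in [9, Proposition 3.11] under additional regularity and second order conditions.

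PROPOSITION 3.4. *Let Assumptions 1 and 2 hold, let $x_k\to x^*$, and put $A=\Omega_{max}(x^*)$. Suppose that the multiplier vector $\mu^*$ at $x^*$ is unique and that $\mu^*_\omega>0$ for all $\omega\in A$. Then $d_k\to0$. Moreover, for all large $k$, we have $\Omega_k^b=A$ and Step 2(iii) does not freeze $H_k$.*

*Proof.* First let $K$ be any index set on which $d_k\to0$. By Lemma 3.2(ii) and uniqueness, $\mu_k\to\mu^*$ and $v_k\to0$ on $K$. For $\omega\notin A$, the quantity $q_k(d_k,\omega)-v_k$ has a negative limit on $K$. With (2.2), these facts give

$$\Omega_k^b=A\quad\text{for all large }k\in K.\tag{3.4}$$

By Theorem 3.3 and (3.4), the set $J=\{k:A\subseteq\Omega_k\}$ is infinite. For $k\in J$, (2.1) and the boundedness of $\{d_k\}$ yield

$$0\ge v_k\ge\sum_\omega\mu^*_\omega\,q_k(d_k,\omega)=\tfrac12\|d_k\|_k^2+o(1).$$

So $d_k\to0$ on $J$, and (3.4) applies with $K=J$. For large $k\in J$ we get $A=\Omega_k^b\subseteq\Omega_{k+1}$, that is, $k+1\in J$. Hence $J$ contains all large integers, which proves the claims about $d_k$ and $\Omega_k^b$.

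Finally, for $\omega\notin A$, the two sides of (2.4) tend to $\phi(x^*,\omega)$ and $\Phi(x^*)$, respectively, uniformly in $t\in(0,1]$. For large $k$, such an $\omega$ therefore blocks no step. Thus $\bar\omega_k\in A\subseteq\Omega_k$ whenever $\bar\omega_k$ is defined. □

To avoid the Maratos effect, a variant in [9] uses the points $x_k+td_k+t^2\tilde d_k$, with $\|\tilde d_k\|\le\|d_k\|$, in (2.4) and in Step 2(i). All the results above extend to it. The mean value theorem now gives (3.1) with $\|\xi-x_k\|\le2t\|d_k\|$ and with the extra term $-t\langle\nabla\phi(\xi,\omega),\tilde d_k\rangle$ on the right. This term vanishes in both places where a limit is taken in (3.1). Apart from this, the proofs use only that the point with step $t$ lies within $2t\|d_k\|$ of $x_k$.

## 4. Conclusion.

For continuously differentiable objectives and bounded, uniformly positive definite matrices, global convergence of the Zhou–Tits algorithm has been derived from one identity, the mean value theorem, and an extremal choice of subsequence. The argument is qualitative and does not recover the per-iteration estimate of [9, Lemma 3.6].

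It does isolate the role of each update rule. Freezing the matrix makes two successive subproblems share the same limiting quadratics. Retaining the binding objectives then forces the limiting direction to repeat, and adding the blocking objective forbids it to do so.
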